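# Distributed Nash Equilibrium Seeking at a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone games in which $n$ players with scalar actions communicate over a graph of diameter $D$, using messages of $n$ numbers. Let $\gamma$ be the condition number of the game and let $N=D(n\gamma)^{1/3}$. We present a randomized distributed algorithm that halves a bound on the distance to the Nash equilibrium in $\tilde O(N+N^{4/5}\gamma^{3/5})$ communication rounds. This is $\tilde O(N)$ when $\gamma\le(nD^3)^{1/8}$. In that range we prove a lower bound that matches up to logarithmic factors. It applies to every randomized protocol making polynomially many gradient evaluations, even with unlimited messages. Up to logarithmic factors, our bound also improves that of the accelerated gradient play algorithm Acc-GRANE, and it needs no weak coupling condition.

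## I. Introduction

In a networked game, the cost of a player depends on the actions of all players, but she can talk only to her neighbors. We ask how many communication rounds are needed to halve the distance to the Nash equilibrium.

Tatarenko, Shi and Nedić [1] proved geometric convergence of the gradient play algorithm GRANE. For its accelerated version, Acc-GRANE, they give the bound $O(n\gamma+\gamma_{\mathcal G})$, where $\gamma_{\mathcal G}$ is the condition number of the graph. That bound requires the coupling constants to be smaller than the monotonicity constant by a factor of order $\sqrt n$. They leave open both the removal of this condition and the necessity of the factor $n$. Later works study direct gradient play [2] and proximal iterations [3]. The fastest consensus-based gradient method known to us [4] needs order $n^2\gamma^2$ rounds for a fixed spectral gap.

On a fixed graph, stronger baselines come from running a centralized method over a spanning tree. Operator extrapolation [5] then needs $O(D\sqrt n\,\gamma)$ rounds, and cutting planes [6] need $\tilde O(Dn)$. For bilinear problems, the number of matrix-vector products can be reduced to the power $2/3$ of the Frobenius norm [7], which corresponds to $Dn^{1/3}\gamma^{2/3}$ rounds.

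With $N=D(n\gamma)^{1/3}$, our contributions are the following.

- For nonlinear games with constrained actions, $\tilde O(N+N^{4/5}\gamma^{3/5})$ rounds suffice (Theorem 1). This is always $\tilde O(n\gamma+\gamma_{\mathcal G}^{3/4})$.
- For $2\le\gamma\le(nD^3)^{1/8}$, the optimal worst-case number of rounds is $\tilde\Theta(N)$ (Theorem 2). Thus the right dependence on the number of players is $n^{1/3}$.
- In that range, simulating any deterministic centralized first-order method query by query is slower by a factor $\tilde\Omega(\gamma^{1/3})$ (Proposition 2).

The price is local work: a player may evaluate her own gradient polynomially many times between two rounds.

Several of our tools are borrowed. Gaussian smoothing and the stability of the smoothed Hessian are used in parallel convex minimization [8], [9]. Anchored proximal iterations with extrapolation, and continuation in the regularization parameter, come from higher-order methods for variational inequalities [10]–[13]. Our affine solver combines variance reduction [14], unrolling of iterations [15], sample reuse [16] and randomly shifted rounding [17]. The lower bound builds on hidden random directions [18], the wall function of [8], and the splitting of a chain between distant nodes [19]. What we add is a way to solve the linearized games with short messages, and a hard strongly monotone game whose coordinates have small Lipschitz constants.

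Section II states the problem, and Section III studies a smoothed game mapping. Section IV develops the algorithm and discusses its rate. Section V proves the lower bound, and Section VI concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm Fro}$ for the Frobenius norm, and $\|u\|_H^2=\langle Hu,u\rangle$. The projection onto $\Omega$ is $\mathcal P_\Omega$, and the normal cone is $\mathcal N_\Omega$. Column $j$ of $M$ is $M_{:j}$. The symbol $\tilde O$ hides a fixed power of $\log(n\gamma\log(1/\epsilon)/p)$, where $\epsilon$ is the accuracy and $p$ is the failure probability.

## II. Nash Equilibrium Seeking

### A. Problem Formulation

There are $n\ge2$ players. Player $i$ has an action set $\Omega_i\subseteq\mathbb R$ and a cost $J_i$. Let $\Omega=\prod_i\Omega_i$, and let $F$ be the game mapping, $F_i=\partial J_i/\partial x_i$.

**Assumption 1.** Each $\Omega_i$ is a nonempty closed interval, possibly unbounded. Each $J_i$ is convex and continuously differentiable in $x_i$.

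**Assumption 2.** The mapping $F$ is strongly monotone on $\mathbb R^n$ with constant $\mu>0$.

**Assumption 3.** For all $i$ and all $x,y\in\mathbb R^n$,
$$|F_i(x)-F_i(y)|\le L_i|x_i-y_i|+L_{-i}\|x_{-i}-y_{-i}\|.$$

**Assumption 4.** The communication graph is undirected and connected, with diameter $D$.

These are the assumptions of [1], except that there Assumption 3 is imposed only for $x_i,y_i\in\Omega_i$. We fix
$$\gamma\ge\max_i\sqrt{L_i^2+L_{-i}^2}\,/\mu,\qquad \kappa=\sqrt n\,\gamma,$$
and rescale the costs so that $\mu=1$.

In one round, each player may send $n$ real numbers to each neighbor, as in GRANE. Between rounds, player $i$ may compute and may evaluate $F_i$ at points of her choice.

The players can build a breadth-first spanning tree and share the endpoints of the sets $\Omega_i$ in $O(D)$ rounds. By pipelining along the tree, they can sum vectors of length $b$ and distribute the result in $O(D+b/n)$ rounds. In particular, any $b$ numbers held in the network can be made common at this cost.

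### B. Existence and Uniqueness of the Nash Equilibrium

A continuous strongly monotone variational inequality on a closed convex set has exactly one solution. Under Assumption 1, the Nash equilibria are the solutions of $0\in F(x)+\mathcal N_\Omega(x)$. Both facts can be found in [20]. Hence there is a unique equilibrium $x^*$. We assume that the players know $n,\mu,\gamma$, a point $x^0$, and a bound $R_0\ge\|x^0-x^*\|$.

## III. Smoothed Game Mapping

For $\sigma>0$ and a standard Gaussian vector $z$, let
$$G(x)=\mathbb E F(x+\sigma z),\qquad S(x)=\tfrac12\big(G'(x)+G'(x)^\top\big).$$
The coordinate $G_i$ depends only on the cost of player $i$. The mapping $G$ is smooth, and
$$G'(x)=\mathbb EF'(x+\sigma z)=\sigma^{-1}\mathbb E[F(x+\sigma z)z^\top].\tag{1}$$
Each $F_i$ is $\gamma$-Lipschitz, so
$$S(x)\succeq I,\qquad \operatorname{trace}S(x)\le n\gamma,\qquad \|G'(x)\|_{\rm Fro}\le\kappa .$$
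Let $x_\sigma$ be the zero of $G+\mathcal N_\Omega$.

**Lemma 1.** $\|x_\sigma-x^*\|\le\sigma\sqrt{n\gamma}$.

*Proof.* Strong monotonicity and (1) give
$$
\begin{aligned}
\|x_\sigma-x^*\|^2&\le\mathbb E\langle F(x_\sigma+\sigma z)-F(x^*),x_\sigma+\sigma z-x^*\rangle\\
&=\langle G(x_\sigma)-F(x^*),x_\sigma-x^*\rangle+\sigma^2\operatorname{trace}S(x_\sigma).
\end{aligned}
$$
The last inner product is nonpositive because $\mathcal N_\Omega$ is monotone. ∎

Put $\ell=1+\sqrt{2\ln\kappa}$ and $\rho=\sigma/(100\ell)$.

**Lemma 2.** (a) For all $x,y$, we have $S(x)\preceq e^{\ell\|x-y\|/\sigma}S(y)$.

(b) Let $\lambda>0$ and $H=S(y)+\lambda I$. If $\|x-y\|_H\le4\rho\sqrt\lambda$, then for all $u,w$,
$$|\langle(G'(x)-G'(y))u,w\rangle|\le\tfrac18\|u\|_H\|w\|_H .$$

*Proof.* Let $u,h$ be unit vectors. The function $\phi=\langle F'(\cdot)u,u\rangle$ lies in $[1,\kappa]$ almost everywhere, and
$$\langle S'(x)[h]u,u\rangle=\sigma^{-1}\mathbb E[\phi(x+\sigma z)\langle z,h\rangle].$$
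Split the expectation at $|\langle z,h\rangle|=t:=\sqrt{2\ln\kappa}$. Its absolute value is at most $t\|u\|_{S(x)}^2+\kappa e^{-t^2/2}\le\ell\|u\|_{S(x)}^2$. Since $S'(x)[h]$ is symmetric, it follows that for all $h,u,w$,
$$|\langle S'(x)[h]u,w\rangle|\le(\ell/\sigma)\|h\|\,\|u\|_{S(x)}\|w\|_{S(x)}.\tag{2}$$
Integrating the derivative of $\ln\|u\|_S^2$ along a segment proves (a).

By the symmetry of second derivatives,
$$\langle G''[h,u],w\rangle=\langle S'[h]u,w\rangle+\langle S'[u]h,w\rangle-\langle S'[w]h,u\rangle .$$
Take $h=x-y$. As $\|\cdot\|\le\|\cdot\|_H/\sqrt\lambda$, we have $\|h\|\le4\rho$, so $S\preceq e^{0.04}H$ on the segment $[y,x]$. By (2), each of the three terms is at most $0.04e^{0.04}\|u\|_H\|w\|_H$ in absolute value there. Since $0.12e^{0.04}<1/8$, integration proves (b). ∎

## IV. Algorithms with Cube-Root Rates

### A. Affine Variational Inequalities over the Network

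Let $M+M^\top\succeq0$ and $0<\|M\|_{\rm Fro}\le2\kappa$, and let player $i$ know row $i$ of $M$. Given a common vector $q$ and $\lambda>0$, we seek the solution $w^*$ of
$$0\in q+(M+\lambda I)w+\mathcal N_\Omega(w).\tag{3}$$
The players know a point $w^0$, a bound $B\ge\|w^0-w^*\|$, an accuracy $\epsilon'\in(0,B]$, and a failure probability $p'$.

The idea is to use a method that samples columns of $M$. Its iterates on the sampled coordinates depend only on a small principal submatrix of $M$. Once that submatrix is shared, many steps can be taken without communication.

Fix an integer $m\ge1$ and set
$$\Lambda=(m+1)\lambda,\qquad \eta=\min\Big\{\frac{\Lambda}{40\kappa^2},\frac1\Lambda\Big\},\qquad \tau=\Big\lceil\frac5{\eta\Lambda}\Big\rceil,\qquad h=\frac{\epsilon'}{(m+1)\sqrt n},$$
$$\bar l=\Big\lceil(m+1)\ln\frac{2B}{\epsilon'}\Big\rceil,\qquad r=\Big\lceil\log_2\frac{3n(m+1)\bar lB}{\epsilon'p'}\Big\rceil .$$

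> **Algorithm 1: Affine solver**
>
> 1. Compute $\pi_j=\|M_{:j}\|^2/\|M\|_{\rm Fro}^2$. The root draws $r$ lists of $\tau$ indices, all independently from $\pi$. Let $\mathcal I$ be the set of indices drawn. Share the lists and the submatrix $M_{\mathcal I\mathcal I}$.
> 2. For $l=0,\dots,\bar l-1$, set $u^0=w^l$ and do the following.
>    - For each list $(j_t)$ in turn, share $g=q-m\lambda w^l+Mu^0$ and compute
>    $$u^{t+1}=\mathcal P_\Omega\left\{\frac{u^t-\eta\,[\,g+M_{:j_t}(u^t-u^0)_{j_t}/\pi_{j_t}]}{1+\eta\Lambda}\right\},\quad 0\le t<\tau.\tag{4}$$
>    Share $u^\tau$ and make it the new $u^0$.
>    - The root shares a fresh uniform $\zeta_l\in[0,h)^n$. Let $w^{l+1}$ be the point of $\zeta_l+h\mathbb Z^n$ nearest to $u^0$.

**Proposition 1.** With probability at least $1-p'$, we have $\|w^{\bar l}-w^*\|\le\epsilon'$. The number of rounds is
$$O\Big(r^2\Big[Dm+\frac{\kappa^4}{n\lambda^4m^4}\Big]\Big).$$

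*Proof.* (i) *Communication.* The projection acts coordinatewise. Hence coordinate $a$ of (4) uses only common data, $u^t_a$, $u^t_{j_t}$ and $M_{aj_t}$. Player $i$ can therefore compute the coordinates $\mathcal I\cup\{i\}$ through a whole list by herself. So Step 2 takes $O(Dr\bar l)$ rounds. Step 1 takes $O(D+(r\tau)^2/n)$ rounds. It remains to note that $\bar l=O(mr)$ and $\tau=O(1+\kappa^2/\Lambda^2)$.

(ii) *One list.* Let $\mathcal T(w)$ be the solution $u$ of
$$0\in q-m\lambda w+(M+\Lambda I)u+\mathcal N_\Omega(u).$$
The map $\mathcal T$ is an $m/(m+1)$-contraction with fixed point $w^*$.

Suppose that $w^l$ is independent of the lists, and put $E_t=\mathbb E\|u^t-\mathcal T(w^l)\|^2$. The bracket in (4) has conditional mean $q-m\lambda w^l+Mu^t$ and conditional variance at most $4\kappa^2\|u^t-u^0\|^2$. If the bracket is replaced by its mean, then $\mathcal T(w^l)$ is a fixed point of (4). With $\alpha=\eta\Lambda\le1$, nonexpansiveness of $\mathcal P_\Omega$ and monotonicity of $M$ give
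$$(1+2\alpha)E_{t+1}\le E_t+4\eta^2\kappa^2(3E_t+2E_0)\le(1+0.3\alpha)E_t+0.2\alpha E_0 .$$
Thus $E_\tau\le[(1-\alpha/2)^\tau+2/17]E_0\le E_0/4$.

(iii) *Reuse of the lists.* Define $\bar w^0=w^0$, and let $\bar w^{l+1}$ be the rounding of $\mathcal T(\bar w^l)$ to $\zeta_l+h\mathbb Z^n$. This sequence is independent of the lists. Each rounding moves a point by at most $\sqrt nh/2$, so
$$\|\bar w^l-w^*\|\le\Big(\frac m{m+1}\Big)^lB+\frac{\epsilon'}2 .$$
Hence $\|\bar w^{\bar l}-w^*\|\le\epsilon'$ and $\|\bar w^l-\mathcal T(\bar w^l)\|\le3B$.

Let $\bar u$ be the result of running the $r$ lists with $\bar w^l$ in place of $w^l$. By (ii), $\mathbb E\|\bar u-\mathcal T(\bar w^l)\|\le3B2^{-r}$. The shift $\zeta_l$ is independent of both points, so they are rounded differently with probability at most
$$\mathbb E\|\bar u-\mathcal T(\bar w^l)\|_1/h\le3\sqrt nB2^{-r}/h\le p'/\bar l .$$
If this happens for no $l$, then $w^l=\bar w^l$ for all $l$, by induction. ∎

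### B. Distributed Algorithm for Nash Equilibrium Seeking

The algorithm runs in stages. A stage receives a common point $x$ with $\|x-x^*\|\le R$ and halves this bound. It uses $\sigma=R/(8\sqrt{n\gamma})$, the corresponding $G$ and $\rho$, and
$$K=\lceil(R/\rho)^{2/3}\rceil,\qquad \nu_k=2\kappa\Big(1+\frac1{2K}\Big)^{-k},\qquad \lambda_k=(K+1)\nu_k,$$
$$T=\min\{k:\nu_k\le1/24\},\qquad \delta=\frac{\rho}{3(T+1)\sqrt\kappa}.$$
Since $R/\rho=800\ell\sqrt{n\gamma}$, we have
$$K^3\ge n\gamma,\qquad T=\tilde O((n\gamma)^{1/3}),\qquad \lambda_k\ge K/36\ge1\quad(k\le T).\tag{5}$$
Moreover, $R/\delta$ is bounded by a polynomial in $n\gamma$.

The players work with estimates $\hat G(w)$ and $M$ such that
$$\|\hat G(w)-G(w)\|\le\delta/10,\qquad\|M-G'(y)\|_{\rm Fro}\le1/10.\tag{6}$$
Player $i$ obtains her coordinate and her row locally. Indeed, $F_i(w+\sigma z)$ is an unbiased estimate of $G_i(w)$ with variance at most $n\gamma^2\sigma^2$. Also, $(F_i(y+\sigma z)-F_i(y))z_j/\sigma$ is an unbiased estimate of $G'(y)_{ij}$ with variance at most $(n+2)\gamma^2$. A median of means therefore achieves (6) with probability $1-p'$, using $\operatorname{poly}(n\gamma)\log(1/p')$ evaluations. Any such $M$ meets the hypotheses of Proposition 1.

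In Lemmas 3–5 we assume that all estimates and all calls to Algorithm 1 succeed. Let $\mathcal R_\lambda(c)$ be the solution $w$ of
$$0\in G(w)+\lambda(w-c)+\mathcal N_\Omega(w).$$
The map $\mathcal R_\lambda$ is nonexpansive and fixes $x_\sigma$.

The routine $\mathrm{Newton}(y,\lambda,c)$ estimates $G'(y)$ by $M$, sets $w^0=y$, and takes $\lceil\log_4(3\rho/\delta)\rceil$ steps. A step applies Algorithm 1 to
$$0\in\hat G(w^t)+M(w-w^t)+\lambda(w-c)+\mathcal N_\Omega(w),\tag{7}$$
starting from $w^t$, with $B=4\rho$ and $\epsilon'=\delta/(10\sqrt{2\kappa})$. The result is $w^{t+1}$.

**Lemma 3.** Let $\lambda\ge1$ and $H=S(y)+\lambda I$. If $\|y-\mathcal R_\lambda(c)\|_H\le2\rho\sqrt\lambda$, then $\mathrm{Newton}(y,\lambda,c)$ returns a point within $\delta$ of $\mathcal R_\lambda(c)$.

*Proof.* Let $v=\mathcal R_\lambda(c)$ and $e^t=w^t-v$. Assume inductively that $\|e^t\|_H\le2\rho\sqrt\lambda$, and let $v+\bar e$ be the exact solution of (7). Monotonicity of $\mathcal N_\Omega$ gives
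$$
\begin{aligned}
\|\bar e\|_H^2\le{}&\langle G(v)-G(w^t)+G'(y)e^t,\bar e\rangle\\
&+\langle(M-G'(y))(e^t-\bar e),\bar e\rangle+\langle G(w^t)-\hat G(w^t),\bar e\rangle .
\end{aligned}
$$
Lemma 2(b) applies on the segment $[v,w^t]$. Together with (6) and $H\succeq I$, it yields
$$\|\bar e\|_H\le\tfrac18\|e^t\|_H+\tfrac1{10}(\|e^t\|_H+\|\bar e\|_H)+\tfrac{\delta}{10}.$$
So $\|\bar e\|_H\le\frac14\|e^t\|_H+\delta/9$. In particular $\|e^t-\bar e\|\le B$, as Algorithm 1 requires. Since $H\preceq2\kappa\lambda I$,
$$\|e^{t+1}\|_H\le\tfrac14\|e^t\|_H+\tfrac14\delta\sqrt\lambda .$$
This closes the induction and gives $\|e^t\|\le2\rho\,4^{-t}+\delta/3$. ∎

The next routine computes $\mathcal R_\lambda(c)$ from a prediction $\hat y$. For $s\ge\lambda$, put $c_s=\hat y+(\lambda/s)(c-\hat y)$.

> **Algorithm 2: $\mathrm{Prox}(\lambda,c,\hat y)$**
>
> 1. Set $s=\max\{\lambda,2\kappa\}$ and $w=\hat y$. Repeat $w\leftarrow\mathcal P_\Omega\{c_s-\hat G(w)/s\}$ for $\lceil\log_2(6R/\delta)\rceil$ steps.
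> 2. While $s>\lambda$, set
> $$s'=\max\Big\{\lambda,\ s\Big(1+\frac{\rho}{\rho+\|w-\hat y\|}\Big)^{-1}\Big\},\qquad w\leftarrow\mathrm{Newton}(w,s',c_{s'}),\qquad s\leftarrow s'.$$
> 3. Return $w$.

**Lemma 4.** Let $\lambda\ge1$ and $e=\|\mathcal R_\lambda(c)-\hat y\|\le3R$. Algorithm 2 returns a point within $\delta$ of $\mathcal R_\lambda(c)$. It calls Newton at most $1+(4+2e/\rho)\ln(2\kappa)$ times.

*Proof.* Let $v_s=\mathcal R_s(c_s)$, so that $v_\lambda=\mathcal R_\lambda(c)$. For $s>s'\ge\lambda$ and $h=v_s-v_{s'}$, monotonicity of $\mathcal N_\Omega$ gives
$$\langle G(v_s)-G(v_{s'}),h\rangle+s'\|h\|^2\le(s-s')\langle\hat y-v_s,h\rangle.\tag{8}$$
The right side is thus nonnegative, which implies $\|v_s-\hat y\|\le\|v_{s'}-\hat y\|$. In particular, $\|v_s-\hat y\|\le e$.

We show that $\|w-v_s\|\le\delta$ is maintained. It holds after Step 1, which iterates a $1/2$-contraction with fixed point $v_s$ and errors at most $\delta/10$.

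In Step 2, the choice of $s'$ bounds the right side of (8) by $s'\rho\|h\|$. Hence $\|h\|\le\rho$, and the segment $[v_s,v_{s'}]$ lies within $2\rho$ of $w$. For $H=S(w)+s'I$, Lemma 2(a) and (8) give $\|h\|_H^2\le e^{0.02}s'\rho^2$. Also $\|w-v_s\|_H\le\delta\sqrt{2\kappa s'}\le\rho\sqrt{s'}/2$. So Lemma 3 applies and restores the invariant.

Finally, $\|w-\hat y\|\le e+\rho$. Every iteration but the last therefore decreases $\ln s$ by at least $\rho/(4\rho+2e)$. The total decrease is at most $\ln(2\kappa)$. ∎

> **Algorithm 3: One stage**
>
> 1. Set $\tilde y_{-1}=\tilde y_0=\mathrm{Prox}(2\kappa,x,x)$.
> 2. For $k=1,\dots,T$, set
> $$\tilde y_k=\mathrm{Prox}\Big(\lambda_k,\ \frac{x+K\tilde y_{k-1}}{K+1},\ 2\tilde y_{k-1}-\tilde y_{k-2}\Big).$$
> 3. Return $\mathcal P_\Omega\{\tilde y_T\}$.

**Lemma 5.** Algorithm 3 returns a point within $R/2$ of $x^*$. It calls Newton $O(T\log(2\kappa))$ times, always with regularization parameter at least $K/36$.

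*Proof.* Let $y_k$ be the sequence obtained with exact resolvents. By Lemma 1 and nonexpansiveness, $x$ and all $y_k$ lie within $9R/8$ of $x_\sigma$. So $\|y_k-x\|\le3R$.

Put $d_k=y_k-y_{k-1}$ and $a_k=y_k-x+Kd_k$. Then $d_0=0$, and
$$-\nu_ka_k\in(G+\mathcal N_\Omega)(y_k),\qquad k\ge0.\tag{9}$$
Monotonicity gives $\langle\nu_{k-1}a_{k-1}-\nu_ka_k,d_k\rangle\ge0$, that is,
$$\|d_k\|^2+K\langle d_k-d_{k-1},d_k\rangle\le\frac1{2K}\langle a_{k-1},d_k\rangle.\tag{10}$$
Thus $(K+1)\|d_k\|\le K\|d_{k-1}\|+\|a_{k-1}\|/(2K)$. By induction, $\|d_k\|\le3R/K$ and $\|a_k\|\le6R$. The right side of (10) is then at most $9R^2/K^2$. We sum (10) using
$$2\langle d_k-d_{k-1},d_k\rangle=\|d_k\|^2-\|d_{k-1}\|^2+\|d_k-d_{k-1}\|^2$$
and obtain
$$\sum_{k=1}^T\|d_k-d_{k-1}\|^2\le18TR^2/K^3\le18T\rho^2.\tag{11}$$

We next show by induction that $\|\tilde y_k-y_k\|\le(k+1)\delta\le\rho/3$. For $k=0$ this is Lemma 4, and Newton is not called. For $k\ge1$, the induction hypothesis bounds the prediction error of the $k$th call by
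$$e_k\le\|d_k-d_{k-1}\|+2\rho\le3R .$$
Lemma 4 and nonexpansiveness complete the induction. By (11) and the Cauchy–Schwarz inequality, $\sum_ke_k\le7T\rho$. Lemma 4 now bounds the number of Newton calls.

Finally, (9) and strong monotonicity give $\|y_T-x_\sigma\|\le6R\nu_T\le R/4$. The error of the output is at most $\rho/3+R/4+R/8\le R/2$. ∎

**Theorem 1.** Let Assumptions 1–4 hold, let $N=D(n\gamma)^{1/3}$, and let $\epsilon,p\in(0,1/2)$. Run $\lceil\log_2(1/\epsilon)\rceil$ stages from $(x^0,R_0)$, with $m=\lceil(\gamma^3/N)^{1/5}\rceil$. With probability at least $1-p$, all players obtain a point $x\in\Omega$ with $\|x-x^*\|\le\epsilon R_0$ within
$$\tilde O\Big(\big(N+N^{4/5}\gamma^{3/5}\big)\log\frac1\epsilon\Big)$$
rounds. Each player evaluates her gradient $\operatorname{poly}(n\gamma)\,\tilde O(\log(1/\epsilon))$ times.

*Proof.* By Lemma 5 and (5), as long as no failure has occurred, a stage makes $\tilde O((n\gamma)^{1/3})$ estimates and calls to Algorithm 1. The bound on this number does not depend on $p'$. Each estimate and call uses fresh randomness. Take $p'$ equal to $p$ divided by the bound for all stages together. Then no failure occurs with probability at least $1-p$, and Lemma 5 gives the accuracy.

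Every call has $\lambda\ge K/36$. By Proposition 1, it costs
$$\tilde O\Big(Dm+\frac{n\gamma^4}{(n\gamma)^{4/3}m^4}\Big)$$
rounds. Sharing a value of $\hat G$ costs $O(D)$ rounds. A stage therefore costs $\tilde O(Nm+\gamma^3/m^4)$ rounds, and the choice of $m$ gives the claim. ∎

### C. Discussion

We first compare with Acc-GRANE. Young's inequality and $D\le n$ give
$$N\le n\gamma+D^{3/2},\qquad N^{4/5}\gamma^{3/5}\le(n\gamma)^{13/15}(D^{3/2})^{2/15}\le n\gamma+D^{3/2}.$$
Let $W$ be a mixing matrix as in [1], and let $\gamma_{\mathcal G}$ be the ratio of the extreme nonzero eigenvalues of $I-W$. A scaled Chebyshev polynomial $P$ of degree $O(\sqrt{\gamma_{\mathcal G}}\log n)$ has $P(0)=1$ and $|P|<1/n$ on the nonzero spectrum. All entries of $P(I-W)$ are then positive, so $D\le\deg P$.

A stage thus takes $\tilde O(n\gamma+\gamma_{\mathcal G}^{3/4})$ rounds for every game satisfying our assumptions. The bound $O(n\gamma+\gamma_{\mathcal G})$ of [1] is stated only for $L_{-i}\le\mu/(2\sqrt{n-1})$.

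Next we compare with the simulation of centralized methods. The following proposition adapts the resisting oracle of [21] to Assumption 3.

**Proposition 2.** Let $2\le\gamma\le n$ and $q=\lfloor n^{1/3}\gamma^{2/3}/16\rfloor\ge1$. Consider a deterministic method making fewer than $2q$ queries $(x,u)\mapsto(F(x),F'(x)u,F'(x)^\top u)$. There is a quadratic game with condition number at most $\gamma$ on which its output is farther than $\|x^*\|/6$ from $x^*$.

*Proof.* Let $k=4q$, $\Omega=\mathbb R^n$, and
$$F(x)=x-v_1+k\sum_{t<k}(v_{t+1}v_t^\top-v_tv_{t+1}^\top)x,$$
where the $v_t$ are orthonormal. We may assume that exactly $2q-1$ queries are made. For $0\le t<2q$, choose $v_{t+1}$ after query $t$, orthogonal to all vectors queried so far. Choose $v_{2q+1},\dots,v_k$ orthogonal to all queried vectors and to the output. The answer to query $t$ involves only $v_1,\dots,v_{t+1}$, so the answers are consistent.

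Each choice is made in a subspace of codimension at most $8q\le n/2$. A vertex of its intersection with $[-1,1]^n$ has at least $n/2$ entries $\pm1$. We can therefore ensure $\|v_t\|_\infty^2\le2/n$. Then $\mu=L_i=1$ and $L_{-i}^2\le8k^3/n\le\gamma^2/8$.

The equilibrium is a nonzero multiple of $\sum_t(-1)^t\eta_tv_t$, where $\eta_{k+1}=0$, $\eta_k=1$ and $\eta_{t-1}=\eta_{t+1}+\eta_t/k$. We have $0\le\eta_t\le(1+1/k)^k<3$, and $\eta_t\ge1$ for even $t$. So the indices $t>2q$ carry more than $1/36$ of $\|x^*\|^2$. ∎

At $\Theta(D)$ rounds per query, such a simulation takes $\Omega(N\gamma^{1/3})$ rounds. Theorem 1 is faster, up to logarithms, throughout $1\ll\gamma\ll\min\{n,Dn^{1/3}\}$. For very large $\gamma$, the cutting-plane bound $\tilde O(Dn)$ is better than ours, but not before $\gamma$ reaches $n^{11/13}$.

## V. Lower Bound

In this section messages may have any length, and the players may share randomness. Player $i$ accesses the game only by evaluating $F_i$. The output is the vector of final actions.

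**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $\gamma\ge2$, $Q\ge n$ and $n\ge C\ln Q$. Suppose that the graph has two sets of at least $n/4$ players each, at distance $D_0\ge1$. Consider a randomized protocol with at most $Q$ evaluations per player and at most
$$cD_0\min\Big\{\Big(\frac{n\gamma}{\ln Q}\Big)^{1/3},\Big(\frac n{\ln Q}\Big)^{1/2}\Big\}$$
rounds. Then there are a game satisfying Assumptions 1–3, with condition number at most $\gamma$, and valid data $x^0,R_0$, for which the output is farther than $R_0/16$ from $x^*$ with probability at least $3/4$.

*Proof.* We use new parameters in this proof:
$$\omega=8\sqrt{\frac{\ln Q}n},\qquad K=\Big\lfloor\frac1{100}\min\Big\{\Big(\frac\gamma{\omega^2}\Big)^{1/3},\frac1\omega\Big\}\Big\rfloor,\qquad\beta=K^3\omega^2 .$$
For large $C$ we have $4\le K\le n/8$. Also $K\omega\le10^{-2}$ and $\beta\le10^{-4}\min\{\gamma,K\}$. It suffices to treat protocols with at most $D_0(K/2-1)$ rounds.

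(i) *The game.* Let $U_t$ denote the first set of players for odd $t$ and the second for even $t$. For $t=1,\dots,K$, draw $v_t$ uniformly among the unit vectors supported on $U_t$ and orthogonal to $v_1,\dots,v_{t-1}$. This sphere spans at least $n/8$ dimensions. For any vector $a$ determined by $v_1,\dots,v_{t-1}$, the spherical cap bound gives
$$\Pr\{|\langle v_t,a\rangle|>\omega\|a\|\}\le2e^{-n\omega^2/16}=2Q^{-4}.\tag{12}$$

Define a norm by
$$\|u\|_*^2=\tfrac12\|u\|^2+\tfrac12\max\Big\{\|u\|^2,\ \omega^{-2}\max_t\langle v_t,u\rangle^2\Big\}.$$
Let $\varrho$ be its dual norm, so that $\varrho\le\|\cdot\|$. Let $u(x)$ maximize $\langle u,x\rangle-\frac12\|u\|_*^2$. The maximum equals $\varrho(x)^2/2$, and we have $\|u(x)\|_*=\varrho(x)$ and $\langle u(x),x\rangle=\varrho(x)^2$. The map $u$ is $2$-Lipschitz, because $\frac12\|\cdot\|_*^2$ is $\frac12$-strongly convex. Moreover,
$$\langle u(x)-u(y),x-y\rangle\ge(\varrho(x)-\varrho(y))^2,\qquad|\langle v_t,u(x)\rangle|\le\sqrt2\,\omega\varrho(x).\tag{13}$$

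Put $\xi_t=\langle v_t,x\rangle$ and $\theta_0=1$. For $t=1,\dots,K$, define
$$\theta_t=\min\Big\{\xi_t,\ \frac K{K+1}\big(\theta_{t-1}-3\omega\varrho(x)\big)\Big\},\qquad g_t=(K+1)\theta_t-K\theta_{t-1}+3K\omega\varrho(x).$$
Then
$$g_t\le0,\qquad\theta_t\le\xi_t,\qquad g_t(\xi_t-\theta_t)=0.\tag{14}$$
The game has $\Omega=\mathbb R^n$ and $J_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$, where
$$F(x)=x+5\beta u(x)+\sum_{t=1}^Kg_tv_t .$$

(ii) *Its constants.* Write $\Delta$ for the difference of values at two points. Let
$$\mathcal E=\|\Delta\theta\|^2+K\sum_t(\Delta\theta_t-\Delta\theta_{t-1})^2 .$$
By (14), $\Delta\theta_0=0$ and Young's inequality,
$$\langle\Delta g,\Delta\xi\rangle\ge\langle\Delta g,\Delta\theta\rangle\ge\tfrac12\mathcal E+\tfrac12\|\Delta\theta\|^2-3\sqrt\beta\,|\Delta\varrho|\,\|\Delta\theta\|\ge\tfrac12\mathcal E-\tfrac92\beta(\Delta\varrho)^2.\tag{15}$$
Together with (13), this shows that $F$ is strongly monotone with $\mu=1$.

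The definition of $g$ gives $\|\Delta g\|\le\sqrt{(K+1)\mathcal E}+3\sqrt\beta\|\Delta x\|$. Squaring and using (15), we get
$$\|\Delta g\|^2\le8K\|\Delta g\|\|\Delta x\|+54K\beta\|\Delta x\|^2 .$$
Hence $\|\Delta g\|\le9K\|\Delta x\|$. Suppose that
$$\|v_t\|_\infty\le\omega\quad\text{for all }t.\tag{16}$$
Then each $F_i$ is Lipschitz with constant $1+10\beta+9\sqrt\beta\le\gamma/\sqrt2$. So the condition number is at most $\gamma$.

(iii) *Its equilibrium.* In this step all quantities are evaluated at $x^*$. By (14),
$$\langle g,\xi\rangle=\langle g,\theta\rangle\ge\|\theta\|^2-\tfrac K2-3\sqrt\beta\varrho\|\theta\|\ge-\tfrac K2-\tfrac94\beta\varrho^2 .$$
So $\langle F(x^*),x^*\rangle=0$ gives $\|x^*\|^2\le K/2$. We take $x^0=0$ and $R_0=\sqrt K$.

Multiplying $F(x^*)=0$ by $v_t$ and by $u(x^*)$, and using (13), we obtain
$$|\xi_t+g_t|\le b:=5\sqrt2\beta\omega\varrho,\qquad\varrho\le\sqrt2\,\omega\|g\|_1\le\sqrt2\,\omega K(1+b).$$
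Thus $b\le10(K\omega)^4(1+b)$. It follows that $b\le10^{-6}$, $\varrho\le2K\omega$, and $3K\omega\varrho+b\le10^{-3}$.

By (14), either $g_t=0$ or $g_t\ge-\theta_t-b$. In both cases,
$$\theta_t\ge\frac{K\theta_{t-1}-10^{-3}}{K+2}$$
provided that the numerator is nonnegative. Induction gives
$$\langle v_t,x^*\rangle\ge\theta_t\ge(1+2/K)^{-t}-\tfrac12\cdot10^{-3}>\tfrac18,\qquad 1\le t\le K.\tag{17}$$

(iv) *What the players learn.* Fix the randomness of the protocol. Let $F^{(k)},u^{(k)},\varrho^{(k)}$ be defined as above from $v_1,\dots,v_k$ alone, with the same $K,\omega,\beta$. Let $k(i,r)$ be the largest $k\ge1$ such that
$$r\ge(k-1)D_0+\operatorname{dist}(i,U_k),$$
or $0$ if there is none. This index has three properties:

- It is at most $K/2$ throughout the run.
- We have $k(j,r-1)\le k(i,r)$ if $j=i$ or $j$ is a neighbor of $i$.
- We have $i\notin U_{k(i,r)+1}$, since otherwise the next index would also qualify.

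Consider an auxiliary run in which the evaluations of player $i$ after $r$ rounds are answered by $F_i^{(k)}$, with $k=k(i,r)$. By the second property, each point $x$ that she evaluates is determined by $v_1,\dots,v_k$. The output $\hat x$ is determined by the $v_t$ with $t\le K/2$.

Let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_k$. For every evaluation and every $t>k$, apply (12) to $x^\perp$ and to $u^{(k)}(x)$. Apply it also to $\hat x$ for $t>K/2$, and to the coordinate vectors for all $t$. There are at most $K(2nQ+n+1)\le4Q^3$ inequalities. All of them hold with probability at least $1-8/Q\ge3/4$. We work on this event, which includes (16).

Consider one evaluation. The norm $\|\cdot\|_*$ dominates its truncated version, and the two agree at $u^{(k)}(x)$. Hence $u(x)=u^{(k)}(x)$ and $\varrho(x)=\varrho^{(k)}(x)$. Testing the truncated maximization with $u=x^\perp$ gives $\varrho(x)\ge\|x^\perp\|$. So $|\xi_t|\le\omega\varrho(x)$ for $t>k$. For $t\ge k+2$ it follows that
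$$\frac K{K+1}\big(\theta_{t-1}-3\omega\varrho(x)\big)\le-\omega\varrho(x)\le\xi_t,$$
and so $g_t=0$. Therefore $F(x)=F^{(k)}(x)+g_{k+1}v_{k+1}$. By the third property, $F_i(x)=F_i^{(k)}(x)$. The auxiliary run thus coincides with the actual run.

Suppose that $\|\hat x-x^*\|\le R_0/16$. Then $\|\hat x\|\le\sqrt K$, so $|\langle v_t,\hat x\rangle|\le1/100$ for $t>K/2$. By (17),
$$\|\hat x-x^*\|\ge\big(\tfrac18-\tfrac1{100}\big)\sqrt{K/2}>R_0/16,$$
a contradiction. So, with probability at least $3/4$, the game satisfies (16) and the protocol fails. Averaging over the randomness of the protocol yields a fixed game with the stated property. ∎

**Remark 1.** Paths, rings and square grids have $D_0=\Omega(D)$. So does a chain of $D+1$ nearly equal cliques with consecutive cliques fully joined, for any $D<n$. If $2\le\gamma\le(nD^3)^{1/8}$, then $\gamma^3\le N$ and $\gamma\le\sqrt n$. On such graphs, Theorems 1 and 2 then show that reducing the error bound by a factor of $16$ takes $\tilde\Theta(D(n\gamma)^{1/3})$ rounds, among protocols with polynomially many evaluations.

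## VI. Conclusion

For $2\le\gamma\le(nD^3)^{1/8}$, a constant-factor error reduction in a strongly monotone game requires, and can be achieved in, $D(n\gamma)^{1/3}$ rounds up to logarithms. Messages of the length used by GRANE suffice. For larger $\gamma$, our upper bound remains sublinear in $\gamma$, but we have no matching lower bound. The algorithm needs a fixed graph, polynomial local work, and strong rather than restricted strong monotonicity. Whether a comparable rate is possible with one gradient evaluation per round remains open.
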